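# A tight communication bound for scale-free global synchronization of saturated discrete-time double integrators by axis-decoupled or level-independent linear protocols without undamped fixed modes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Scale-free linear protocols for discrete-time double integrators with $n$ saturated inputs rely on an additional exchange of protocol variables between neighbors. This paper determines how many scalars must be exchanged to make regulated state synchronization globally asymptotically stable on every rooted directed network. We consider time-invariant protocols that are identical for agents with the same local data. Among those that have no undamped fixed mode, and that either do not mix the $n$ axes or work for all saturation levels, the minimum is exactly $2n$. These two restrictions can be dropped if the protocol must tolerate arbitrarily small residual slopes of the actuator. The lower bound holds even under full-state coupling, where $n$ scalars suffice without saturation. A matching protocol uses only relative positions, and reduces the exchange in the design of Liu, Saberi and Stoorvogel from $3n$ to $2n$ scalars.

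## I. Introduction

A protocol for a multi-agent system (MAS) is *scale-free* if it is designed without knowing the graph or the number of agents. For double integrators, the linear scale-free designs require neighbors to transmit internal variables in addition to the relative measurements. We denote by $q$ the number of scalars that each agent transmits per time step. The closest results are the following.

1. Without saturation, conventional second-order consensus loses stability on large directed networks [2]. For single-input single-output agents, scale-free linear design with $q=0$ requires neutral stability [3], which rules out the double integrator. Serial consensus [4] restores stability by applying the Laplacian twice. With full-state coupling and $n$ axes, this costs $q=n$.
2. With saturation and $q=0$, linear protocols give global consensus of double integrators on undirected or detailed balanced graphs [5], [6].
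3. With saturation and general directed graphs, Liu, Saberi and Stoorvogel [1] achieve global regulated state synchronization by scale-free linear protocols. They use $q=2n$ for full-state coupling and $q=3n$ for partial-state coupling. Related designs appear in [7], [8].

These results leave open whether saturation really requires more communication. We know of no earlier lower bound beyond $q\ge1$.

We show that $2n$ scalars suffice for partial-state coupling (Theorem 1). We then show that $2n$ are necessary, even for full-state coupling, among protocols without undamped fixed modes that are axis-decoupled or work for all saturation levels (Theorem 2). The last condition is automatic for $n=1$. The protocol may have any order and may use the saturated input in any linear way. Linearization at the origin cannot give this bound, because $n$ scalars suffice locally. The proof constructs unbounded solutions on three agents and periodic rotating waves on nine.

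Under exact saturation, we do not settle the case of protocols with undamped fixed modes, or of axis-mixing protocols tuned to one set of levels. Theorem 3 shows that if such a protocol has $q<2n$, then it fails for every sufficiently small residual actuator slope.

Several ideas are borrowed. The observer structure and the gain region come from [1], and the region goes back to [9]. The squared Laplacian comes from [4]. Describing oscillations by their switching times is Tsypkin's method [10], and Lemma 4 is in the spirit of Fuller's growing relay oscillations [11].

### Graphs

A network has weights $a_{ij}\ge0$ with $a_{ii}=0$, where $a_{ij}>0$ denotes an edge from $j$ to $i$. Its Laplacian is $L$. We set $\iota_i=1$ if agent $i$ measures its output relative to the reference, and $\iota_i=0$ otherwise. Agents with $\iota_i=1$ are *roots*. The network is *admissible* if every agent can be reached from a root.

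Agent $i$ knows $\iota_i$ and a bound $d_i\ge\sum_ja_{ij}$. Put
$$M=[m_{ij}]=\operatorname{diag}(2+d_i)^{-1}\big(L+\operatorname{diag}(\iota_i)\big).$$
The matrix $I-M$ is nonnegative, with row sums at most one and less than one at the roots. Hence it is Schur stable for every admissible network.

## II. System description and problem formulation

The agents and the exosystem are
$$x_i^+=Ax_i+B\sigma(u_i),\quad y_i=Cx_i,\qquad x_r^+=Ax_r,\quad y_r=Cx_r, \tag{1}$$
where $x^+(t)=x(t+1)$, $u_i\in\mathbb R^n$, and
$$A=\begin{pmatrix}I&I\\0&I\end{pmatrix},\qquad B=\begin{pmatrix}0\\I\end{pmatrix}.$$
Full-state coupling means $C=I$, and partial-state coupling means $C=(I\;\;0)$. We write $x_i-x_r=(p_i,w_i)$ for the position and velocity errors.

For levels $\Delta\in(0,\infty)^n$, common to all agents, let $\sigma_\Delta$ have components $\Delta_j\operatorname{sat}(u_j/\Delta_j)$, where $\operatorname{sat}$ clips to $[-1,1]$. The actuator in [1] is $\sigma_{\mathbf 1}$.

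Agent $i$ has access to
$$\bar\zeta_i=\sum_jm_{ij}(y_j-y_r),\qquad \hat\zeta_i=\sum_jm_{ij}\xi_j, \tag{2}$$
where $\xi_j\in\mathbb R^q$ is the signal transmitted by agent $j$. Our $\hat\zeta_i$ includes the term $\iota_i\xi_i/(2+d_i)$, which the agents of [1] add locally. A *linear protocol* is
$$\begin{aligned}
x_{c,i}^+&=A_cx_{c,i}+B_c\sigma(u_i)+C_c\bar\zeta_i+D_c\hat\zeta_i,\\
u_i&=K_cx_{c,i}+E_c\bar\zeta_i,\\
\xi_i&=H_cx_{c,i}+J_c\sigma(u_i)+F_c\bar\zeta_i .
\end{aligned}\tag{3}$$
Its matrices may depend on $(\iota_i,d_i)$, but on nothing else about the agent or the network.

**Problem 1.** Given $\sigma$, find a protocol (3) such that, for every admissible network and all valid bounds $d_i$, the origin of the closed loop in the coordinates $(x_i-x_r,x_{c,i})$ is globally asymptotically stable.

**Remark 1.** The problem statement in [1] asks only for convergence and indexes the protocol matrices by $i$. Its designs are asymptotically stable and depend on $i$ only through $(\iota_i,d_i)$, and we require both properties. The feedthrough terms in (3) enlarge the class of protocols.

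From now on, the matrices in (3) are those used when $(\iota_i,d_i)=(0,1)$. For $\mu\in\mathbb C$, put $A_\mu=A_c+\mu D_cH_c$ and
$$\mathcal A(\mu)=\begin{pmatrix}A&0\\ \mu(C_c+\mu D_cF_c)C&A_\mu\end{pmatrix},\quad
\mathcal B(\mu)=\begin{pmatrix}B\\B_c+\mu D_cJ_c\end{pmatrix},\quad
\mathcal K(\mu)=\begin{pmatrix}\mu E_cC&K_c\end{pmatrix}.$$
These matrices describe the loop opened at the actuator, with $M$ replaced by $\mu$. Define
$$c(z,\mu)=\det(zI-A_\mu),\qquad G(z,\mu)=-\mathcal K(\mu)\big(zI-\mathcal A(\mu)\big)^{-1}\mathcal B(\mu).$$

**Definition 1.** An *undamped fixed mode* is a number $z_0$ with $|z_0|=1$ and $c(z_0,\mu)=0$ for all $\mu$. A protocol is *axis-decoupled* if $G$ is diagonal.

**Remark 2.** An undamped fixed mode is a mode of the protocol that no network can damp when $\sigma(u_i)$ and $\bar\zeta_i$ are disconnected. An integrator without anti-windup is an example. The protocols of [1] have none. Axis-decoupled protocols may share transmitted signals between axes, and for $n=1$ every protocol is axis-decoupled.

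## III. Scale-free protocol design

For partial-state coupling, consider the following protocol.

> Agent $i$ has states $\hat p_i,\hat w_i,r_i\in\mathbb R^n$ and transmits $\xi_i=(\hat p_i,r_i)$. With $\hat\zeta_i=(\hat\zeta_{i1},\hat\zeta_{i2})$,
> $$\begin{aligned}
> \hat p_i^+&=\hat p_i+\hat w_i+2(\bar\zeta_i-\hat\zeta_{i1})+\hat\zeta_{i2},\\
> \hat w_i^+&=\hat w_i+\sigma(u_i)+\hat\zeta_{i2},\\
> r_i^+&=\bar\zeta_i-\hat\zeta_{i1},\\
> u_i&=-k_1\hat p_i-k_2\hat w_i .
> \end{aligned}\tag{4}$$
> The gains lie in the triangle of [1]:
> $$0<k_1<2,\qquad |1+k_1-k_2|<1-k_1/2. \tag{5}$$

This protocol has $q=2n$ and order $3n$. The partial-state protocol of [1] has $q=3n$ and order $4n$.

**Theorem 1.** *Let $\sigma$ act componentwise, each component being nondecreasing, $1$-Lipschitz and equal to the identity near zero. Then (4), with gains satisfying (5), solves Problem 1. It is axis-decoupled and has no undamped fixed mode.*

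*Proof.* The axes are treated separately, so let $n=1$. The stacked errors $e_1=p-\hat p$ and $e_2=w-\hat w$ satisfy
$$e_1^+=e_1+e_2-2Me_1-Mr,\qquad e_2^+=e_2-Mr,\qquad r^+=Me_1 .$$
An eigenvalue $\mu$ of $M$ contributes the characteristic polynomial $z(z-1+\mu)^2$. Hence $e_1,e_2,r$ decay exponentially. The same polynomial equals $c(z,\mu)$, so there is no undamped fixed mode.

Fix an agent and drop its index. Then $u=-k_1p-k_2w+d$, where $d$ decays exponentially. Put $v=\sigma(u)$ and $\Phi(u)=\int_0^u\sigma$. Since $\Phi$ is convex with a $1$-Lipschitz derivative,
$$\Phi(u)\ge\tfrac12v^2,\qquad \Phi(u^+)-\Phi(u)\le v^+(u^+-u)-\tfrac12(v^+-v)^2 .$$
Thus $V=\Phi(u)-\frac{k_1}4v^2+\frac{k_1}2(w+v)^2$ is nonnegative. Using $u^+-u=-k_1w-k_2v+d^+-d$, we obtain
$$\begin{aligned}
V^+-V&\le(1+k_1-k_2)vv^+-\tfrac12\big(1-\tfrac{k_1}2\big)\big(v^2+(v^+)^2\big)+(d^+-d)v^+\\
&\le-\tfrac\gamma2v^2+\tfrac1{2\gamma}(d^+-d)^2,
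\end{aligned}$$
where $\gamma=1-k_1/2-|1+k_1-k_2|>0$.

Summation gives $v\to0$, hence $u\to0$. The formula for $u^+-u$ then gives $w\to0$, and the formula for $u$ gives $p\to0$. The same argument with $\sigma(u)=u$ shows that the linearization is Schur stable. This proves Lyapunov stability. ∎

## IV. Lower bounds on the information exchange

Both theorems in this section hold for every $C$, and in particular for full-state coupling.

### A. Standard saturation

**Theorem 2.** *Consider a protocol (3) without undamped fixed modes. Suppose that either*

*(a) it solves Problem 1 for $\sigma_\Delta$ for every $\Delta$, or*

*(b) it is axis-decoupled and solves Problem 1 for $\sigma_{\mathbf 1}$.*

*Then $\operatorname{rank}(D_cH_c)\ge2n$. In particular, $q\ge2n$ and the order of the protocol is at least $2n$.*

By Theorem 1, the least $q$ in each of these classes is exactly $2n$. The full-state protocol of [1] is optimal in class (b) for both communication and order.

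The proof uses five lemmas. Let $\Omega=\{\mu:|3\mu-1|<1\}$. For a matrix polynomial $Q(\mu)=\sum_kQ_k\mu^k$, write $Q(M)=\sum_kM^k\otimes Q_k$.

**Lemma 1.** *Let $W$ be a nonnegative $m\times m$ matrix with row sums less than one, and let $M=(I-W)/3$. The closed loop of some admissible network with $2m+1$ agents contains the invariant subsystem*
$$X^+=\mathcal A(M)X+\mathcal B(M)\sigma(u),\qquad u=\mathcal K(M)X. \tag{6}$$
*Every $\mu\in\Omega$ is an eigenvalue of such a matrix $M$.*

*Proof.* Take one root without incoming edges, and followers $(k,\pm)$ for $1\le k\le m$. Follower $(k,\pm)$ receives weight $W_{kl}$ from $(l,\mp)$ and weight $1-\sum_lW_{kl}$ from the root. Its in-degree is one, and we give it the bound $d_i=1$.

Consider the set where the root has zero error and zero protocol state, and where $(k,+)$ agrees with $(k,-)$ for every $k$. This set is invariant, and the dynamics on it are (6).

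For the last claim, the eigenvalues of the circulant choices of $W$ cover the interior of the convex hull of the $m$th roots of unity. As $m$ grows, these sets exhaust the open unit disc. ∎

Define
$$\chi(z,\mu,\kappa)=\det\big(zI-\mathcal A(\mu)-\kappa\mathcal B(\mu)\mathcal K(\mu)\big)=(z-1)^{2n}c(z,\mu)\det\big(I+\kappa G(z,\mu)\big). \tag{7}$$
Where $c(1,\mu)\ne0$, the limit
$$g(\mu)=\lim_{z\to1}(z-1)^2G(z,\mu)$$
exists. It is a rational $n\times n$ matrix with real coefficients, and
$$\chi(1,\mu,\kappa)=\kappa^nc(1,\mu)\det g(\mu). \tag{8}$$

**Lemma 2.** *Suppose the protocol solves Problem 1 for a function $\sigma$ that is the identity near zero and has $\sigma(u)-\kappa u$ bounded. For every $\mu\in\Omega$, the roots of $\chi(\cdot,\mu,1)$ lie in the open unit disc, and those of $\chi(\cdot,\mu,\kappa)$ lie in the closed unit disc.*

*Proof.* Choose $M$ with eigenvalue $\mu$ as in Lemma 1. Near the origin (6) is linear, which gives the first claim. Globally, (6) reads $X^+=(\mathcal A+\kappa\mathcal B\mathcal K)(M)X$ plus a bounded term. An eigenvalue outside the closed disc would give an unbounded solution. ∎

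**Lemma 3.** *Suppose $\chi(\cdot,\mu,1)$ has its roots in the open unit disc for all $\mu\in\Omega$. If $c(1,\cdot)\not\equiv0$ and $\det g$ is constant, then $\operatorname{rank}(D_cH_c)\ge2n$.*

*Proof.* We have $\chi(z,0,1)=(z-1)^{2n}\det(zI-A_c-B_cK_c)$. So at least $2n$ roots tend to $1$ as $\mu\to0$. Each has a Puiseux expansion [12, Ch. II]
$$z=1+a\mu^\alpha+\cdots,\qquad a\neq0,\quad\alpha>0 .$$

Suppose $\alpha$ has reduced denominator $b\ge2$. The conjugate branches then have leading coefficients $a\omega$, for all $\omega$ with $\omega^b=1$. Every ray $\arg\mu=\varphi$ with $|\varphi|<\pi/2$ starts in $\Omega$, so $\operatorname{Re}(a\omega e^{i\alpha\varphi})\le0$. These numbers sum to zero over $\omega$, so they all vanish. This cannot hold on an interval of $\varphi$.

Hence each $\alpha$ is a positive integer, and $\chi(1,\mu,1)=O(\mu^{2n})$. By (8), the constant $\det g$ is nonzero, and $c(1,\cdot)$ vanishes to order at least $2n$ at zero. But $c(1,\cdot)$ is a nonzero polynomial of degree at most $\operatorname{rank}(D_cH_c)$. ∎

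It remains to show that saturation forces $\det g$ to be constant. For the next two lemmas, assume that $A_\mu$ is Schur stable for all $\mu\in\Omega$.

Let $R(\mu)$ solve the Sylvester equation $RA-A_\mu R=\mu(C_c+\mu D_cF_c)C$. Put $e=x_c-R(x-x_r)$ and $v=\sigma(u)$. The system $(\mathcal A,\mathcal B,\mathcal K)(\mu)$ becomes
$$\begin{gathered}p^+=p+w,\qquad w^+=w+v,\qquad e^+=A_\mu e+b(\mu)v,\\ u=-g(\mu)p-h(\mu)w+K_ce,\end{gathered} \tag{9}$$
with $g,h,b$ analytic on $\Omega$. The coefficient of $p$ is identified by the definition of $g$.

Subscripts on $p,w,u,v$ now denote axes. For an index set $\mathcal J$, we write $g_{\mathcal J}$ for the corresponding principal submatrix.

**Lemma 4.** *Let $\mu_0\in(0,1/3)$ and $\mathcal J\neq\emptyset$. Suppose $\det g_{\mathcal J}(\mu_0)\ne0$ and $g_{jj}(\mu_0)\le0$ for all $j\in\mathcal J$. Then, for some $\Delta$, a network of three agents has an unbounded solution.*

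*Proof.* Apply Lemma 1 with $M=\mu_0$. On $\mathcal J$, draw an arc $k\to j$ whenever $g_{jk}\ne0$, including loops. The determinant is nonzero, so there is a cycle. Number the nodes of a shortest cycle $1,\dots,\ell$. By minimality, the only nonzero entries among these rows and columns are $g_{k,k-1}$, with indices modulo $\ell$.

Give these axes level $1$ and the others level $\delta\le1$. Start at a large time $t_0$ with $e=0$, with the other axes at zero, and with $|w_k|\le t_0$. By (9), for $k\le\ell$ and $t\ge t_0$,
$$u_k=-g_{k,k-1}p_{k-1}+O(\delta t^2+t).$$
Put $\eta=10^{-4}$. For $\delta$ small and $t_0$ large, $v_k=-\operatorname{sgn}(g_{k,k-1}p_{k-1})$ whenever $|p_{k-1}|\ge\eta t^2$.

Reverse the orientation of some axes, and extend the indices by $(p,w,v)_{k+\ell}=\epsilon\,(p,w,v)_k$ for a suitable $\epsilon=\pm1$. We can arrange that, for every integer $k$,
$$p_{k-1}(t)\ge\eta t^2\ \Longrightarrow\ v_k(t)=1. \tag{10}$$
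If $\ell=1$, then $g_{11}<0$ and so $\epsilon=1$.

Say that the solution is in *stage $k$* at time $t$ if
$$w_k\ge t/4,\qquad\text{and}\qquad p_j\ge2\eta t^2,\ \ w_j\ge0\quad(k\le j<k+\ell).$$
Start in stage $1$. If one of these $\ell$ axes has $v_j=1$ on $[t,t+\tau)$, then
$$p_j(t+\tau)\ge2\eta t^2+\tau(\tau-1)/2\ge\eta(t+\tau)^2. \tag{11}$$
For $\epsilon=1$, induction with (10) and (11) gives $v_j=1$ forever, and the solution is unbounded.

Now let $\epsilon=-1$, so $\ell\ge2$. Suppose the solution is in stage $k$ at time $t$. Let $t_1>t$ be the first time at which $p_k(t_1)<\eta t_1^2$. Before $t_1$, (10) and (11) give $v_j=1$ for $k<j\le k+\ell$. Thus $v_k=-1$, and $t_1$ is finite. For $\tau\le\min(0.48t,\,t_1-t)$,
$$p_k(t+\tau)\ge2\eta t^2+\tau(t/4-\tau/2)\ge\eta(t+\tau)^2 .$$
Therefore $\tau_1=t_1-t$ exceeds $0.48t$, and so $\tau_1>0.32t_1$. The identity
$$p_k(t_1)=p_k(t)+\tau_1w_k(t_1)+\tau_1(\tau_1+1)/2$$
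then forces $w_k(t_1)<0$. For $k<j<k+\ell$ we have $w_j(t_1)\ge0.32t_1$ and $p_j(t_1)\ge0.05t_1^2$.

Let $t_2=\lceil1.04t_1\rceil\le1.05t_1$. Since $|v_j|\le1$, throughout $[t_1,t_2]$ these axes satisfy
$$w_j\ge0.27t_1\ge t_2/4,\qquad p_j\ge0.05t_1^2\ge2\eta t_2^2 .$$
They include $j=k+\ell-1$, so $v_k$ remains $-1$. Hence $w_k(t_2)<0$ and
$$p_k(t_2)\le(\eta-7\cdot10^{-4})t_1^2\le-2\eta t_2^2 .$$
The solution is thus in stage $k+1$ at time $t_2$. By induction it is unbounded. ∎

**Lemma 5.** *Let $\mu_0\in(0,1/3)$, and let $D$ be a positive diagonal matrix such that $D-g_{\mathcal J}(\mu_0)$ has corank one. Suppose its right null vector $s$ has no zero entry, and its left null vector $\nu$ satisfies*
$$\nu^Tg_{\mathcal J}'(\mu_0)s\ne0.$$
*Then, for some $\Delta$, a network of nine agents has a nonzero periodic solution.*

*Proof.* Choose $\Delta_j=|s_j|$ for $j\in\mathcal J$, and $\Delta_j=\delta\le1$ otherwise.

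*Step 1: rotating waves.* Let $T$ be a large even integer. Let $\mathcal X$ be the space of real sequences with $f(t+T)=-f(t)$, with the maximum norm. Let $z$ denote the forward shift and put $P=z^{T/2}$, so that $P^2=-I$. For a complex matrix $Q$, let $\langle Q\rangle=\operatorname{Re}Q+(\operatorname{Im}Q)P$. This assignment preserves sums and products.

Let $\Pi$ be the cyclic shift of four followers, $(\Pi X)_k=X_{k+1}$. For $|\varepsilon|\le\mu_0/2$, put
$$M=\begin{cases}\mu_0I-\varepsilon\Pi^{-1},&\varepsilon\ge0,\\ \mu_0I-|\varepsilon|\Pi,&\varepsilon<0.\end{cases}$$
Lemma 1 applies to this $M$. On waves $X_k=P^kX$, with $X$ having entries in $\mathcal X$, it acts as $\mu_0+\varepsilon P$. Also, $\sigma$ commutes with $P$. It therefore suffices to solve (9) and $v=\sigma(u)$ in $\mathcal X$, with $\mu=\mu_0+i\varepsilon$ and each matrix $Q$ replaced by $\langle Q\rangle$.

On $\mathcal X$ we have $(z-1)^{-1}=-\frac12\sum_{k=0}^{T-1}z^k$. So each $v\in\mathcal X^n$ determines
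$$w=(z-1)^{-1}v,\qquad p=(z-1)^{-1}w,\qquad e=\sum_{k\ge0}\langle A_\mu^kb\rangle z^{-k-1}v,$$
and hence $u$. These depend continuously on $(v,\varepsilon)$. Moreover $\|e\|=O(\|v\|)$, uniformly in $T$ and $\varepsilon$.

*Step 2: the candidate inputs.* For $j\in\mathcal J$, introduce a phase $\theta_j$ and define $v_j\in\mathcal X$ by
$$v_j(t)=s_j\operatorname{sat}\big(4(t-T\theta_j)\big),\qquad|t-T\theta_j|\le T/2 .$$
For $j\notin\mathcal J$, let $v_j$ be any element of $\mathcal X$ with norm at most $\delta$.

Let $Y$ be the $C^1$ function with $Y(\tau+1)=-Y(\tau)$ and $Y(\tau)=\tau(1-\tau)/2$ on $[0,1]$. The formula for $(z-1)^{-1}$ gives, for $j\in\mathcal J$,
$$w_j(t)=-s_jTY'(t/T-\theta_j)+O(1),\qquad p_j(t)=-s_jT^2Y(t/T-\theta_j)+O(T).$$
For the other axes, $\|w_j\|\le\delta T$ and $\|p_j\|\le\delta T^2$. Therefore, for $k\in\mathcal J$,
$$\begin{aligned}u_k(t)&=T^2\big[U_k(t/T)+O(\delta+1/T)\big],\\ u_k(t+1)-u_k(t)&=T\big[U_k'(t/T)+O(\delta+1/T)\big],\end{aligned} \tag{12}$$
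uniformly in all the unknowns, where
$$U_k(\tau)=\sum_{j\in\mathcal J}s_j\Big[\operatorname{Re}g_{kj}(\mu)\,Y(\tau-\theta_j)+\operatorname{Im}g_{kj}(\mu)\,Y(\tau+\tfrac12-\theta_j)\Big].$$

At $(\theta,\varepsilon)=0$ we have $U_k=D_{kk}s_kY$. So, when $(\theta,\varepsilon)$, $\delta$ and $1/T$ are small, the sequence $\tilde u_k=u_k/s_k$ has two properties:

- Its increments exceed $4$ for $|t-T\theta_k|\le T/4$.
- For $T/8\le|t-T\theta_k|\le T/2$, it has modulus greater than $1$ and the sign of $t-T\theta_k$.

*Step 3: one equation per switch.* Put $f_k(t)=\tilde u_k(t)-4(t-T\theta_k)$. Let $\bar f_k$ be the average of $f_k$ over the integers $t$, with weights proportional to $\max(0,\frac34-|t-T\theta_k|)$. The function $F_k=s_k\bar f_k/T^2$ is continuous in all the unknowns. By (12),
$$F_k=U_k(\theta_k)+O(\delta+1/T). \tag{13}$$

We claim that $F_k=0$ implies $\sigma_k(u_k)=v_k$ exactly. Consider first $|t-T\theta_k|\le T/4$, where $f_k$ is increasing. If $t-T\theta_k\ge-1/4$, no integer of positive weight exceeds $t$, so $f_k(t)\ge\bar f_k=0$. Likewise, $f_k(t)\le0$ if $t-T\theta_k\le1/4$. Hence
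$$\operatorname{sat}\tilde u_k(t)=\operatorname{sat}\big(4(t-T\theta_k)\big).$$
The second property in Step 2 extends this to $|t-T\theta_k|\le T/2$. Antiperiodicity proves the claim.

*Step 4: a fixed point.* Fix one phase at zero. Let $a\in\mathbb R^{|\mathcal J|}$ collect the other phases and $\varepsilon$. The map $F^0(a)=(U_k(\theta_k))_{k\in\mathcal J}$ is $C^1$ and vanishes at zero. Since $Y'(0)=1/2$ and $Y(1/2)=1/8$, its derivative there is
$$\Lambda a=\tfrac12\big(D-g_{\mathcal J}(\mu_0)\big)\operatorname{diag}(s)\,\theta+\tfrac\varepsilon8\,g_{\mathcal J}'(\mu_0)s .$$
The first term vanishes only when all phases are equal. Even with one phase fixed, it therefore ranges over the hyperplane $\nu^\perp$. The second term is transverse to that hyperplane, so $\Lambda$ is invertible.

Choose $\rho$ small enough for Step 2, and such that $\|a-\Lambda^{-1}F^0(a)\|\le\rho/2$ for $\|a\|\le\rho$. By (13), we can then choose $\delta$ and $T$ so that Step 2 applies and $\|\Lambda^{-1}(F-F^0)\|\le\rho/2$. The map
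$$\big(a,(v_j)_{j\notin\mathcal J}\big)\longmapsto\big(a-\Lambda^{-1}F,\ (\sigma_j(u_j))_{j\notin\mathcal J}\big)$$
is a continuous self-map of a product of closed finite-dimensional balls. By Brouwer's theorem it has a fixed point. At that point $F=0$ and $v=\sigma(u)$, which gives a nonzero solution of period $2T$. ∎

*Proof of Theorem 2.* By Lemma 2 with $\kappa=0$, the eigenvalues of $A_\mu$ lie in the closed unit disc for $\mu\in\Omega$. If one had modulus one, the maximum principle would make its Puiseux branch constant. It would then be an undamped fixed mode. So $A_\mu$ is Schur stable on $\Omega$, and Lemmas 4 and 5 are available.

Assume (a). We claim that all principal minors of $g$ are constant. Otherwise, let $\mathcal J$ be minimal with $\det g_{\mathcal J}$ nonconstant. Choose $\mu_1\in(0,1/3)$ where this determinant and its derivative are both nonzero. By Lemma 4, $g_{jj}(\mu_1)>0$ for some $j\in\mathcal J$.

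For diagonal $D$, minimality gives
$$f(\mu,D):=\det\big(D-g_{\mathcal J}(\mu)\big)=(-1)^{|\mathcal J|}\det g_{\mathcal J}(\mu)+f_0(D),$$
with $f_0$ independent of $\mu$. The value $f(\mu_1,D)$ is positive when all diagonal entries of $D$ are large. It is negative when $D_{jj}=g_{jj}(\mu_1)/2$ and the other entries are large. So it vanishes at some positive diagonal $D^1$.

By the implicit function theorem, each diagonal $D$ near $D^1$ has a real $\mu_0$ near $\mu_1$ with $f=0$ and $\partial_\mu f\ne0$. The proper principal minors of $D-g_{\mathcal J}(\mu)$ are nonzero polynomials in $D$, independent of $\mu$. Choose $D$ so that none of them vanishes.

Then $D-g_{\mathcal J}(\mu_0)$ has corank one, and its null vector $s$ has no zero entry. Its adjugate is a multiple of $s\nu^T$. Jacobi's formula and $\partial_\mu f\neq0$ give $\nu^Tg_{\mathcal J}'(\mu_0)s\ne0$. Lemma 5 now yields a nonzero periodic solution, which is a contradiction. Hence $\det g$ is constant, and Lemmas 2 and 3 give the result.

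Under (b), $g$ is diagonal, so the minimal set $\mathcal J$ is a singleton and we may take $s=1$. The errors proportional to $\delta$ in Lemmas 4 and 5 that required $\delta$ to be small came from off-diagonal entries of $g$. They are now absent, so both lemmas apply with $\delta=1$, that is, with $\Delta=\mathbf 1$. The same argument finishes the proof. ∎

### B. Saturation with a residual slope

For $0<\kappa<1$, let $\sigma^\kappa(u)=(1-\kappa)\sigma_{\mathbf 1}(u)+\kappa u$. Protocol (4) solves Problem 1 for all these actuators, by Theorem 1. The next bound places no restriction on fixed modes or on the mixing of axes.

**Theorem 3.** *If a protocol (3) solves Problem 1 for $\sigma^\kappa$ along a sequence $\kappa\downarrow0$, then $\operatorname{rank}(D_cH_c)\ge2n$, and hence $q\ge 2n$.*

*Proof.* Fix $\mu\in\Omega$. Let $m\ge2n$ be the multiplicity of the root $1$ of $\chi(\cdot,\mu,0)$. Write the $m$ nearby roots of $\chi(\cdot,\mu,\kappa)$ as $1+s_j$. Their sum is analytic in $\kappa$ near zero. Along the sequence, Lemma 2 gives $|1+s_j|\le1$, so
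$$\sum_j|s_j|^2\le-2\operatorname{Re}\sum_js_j=O(\kappa).$$
Thus $\chi(1,\mu,\kappa)=O(\kappa^{m/2})$ along the sequence. This polynomial in $\kappa$ has degree at most $n$ and is nonzero at $\kappa=1$. Hence $m=2n$, that is, $c(1,\mu)\ne0$.

By (7), locally uniformly in $\lambda$,
$$\kappa^{-n}\chi(1+\sqrt\kappa\,\lambda,\mu,\kappa)\longrightarrow c(1,\mu)\det\big(\lambda^2I+g(\mu)\big).$$
By Hurwitz's theorem, the roots of the limit satisfy $\operatorname{Re}\lambda\le0$. They are symmetric under $\lambda\mapsto-\lambda$, so they are purely imaginary. The eigenvalues of $g(\mu)$ are therefore real. The analytic function $\det g$ is real on $\Omega$, hence constant, and Lemma 3 applies. ∎

## V. Numerical example

The following example shows the gap between $n$ and $2n$, and can be checked by hand. Let $n=1$ and $C=I$, and write $\bar\zeta_i=(\bar\zeta_i^p,\bar\zeta_i^w)$. A discrete-time version of serial consensus [4] is
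$$\xi_i=\bar\zeta_i^p+\bar\zeta_i^w,\qquad x_{c,i}^+=\hat\zeta_i,\qquad u_i=-x_{c,i}-2\bar\zeta_i^w. \tag{14}$$
After one step, $u=-M^2p-2Mw$.

Without saturation, each eigenvalue $\mu$ of $M$ contributes the characteristic polynomial $z(z-1+\mu)^2$. So (14) solves Problem 1 for $\sigma(u)=u$ with $q=1$, and $n$ copies do so for $n$ axes with $q=n$. Here $c(z,\mu)=z$, so there is no undamped fixed mode. By Theorem 2, the protocol must fail under saturation.

To exhibit the failure, take a root on the reference trajectory and four followers $k\in\mathbb Z_4$. Follower $k$ receives weight $2$ from the root and weight $8$ from each of followers $k+1$ and $k+2$. Its bound is $d_k=18$.

Let follower $k$ run $k$ steps ahead of follower $0$, with all signals changing sign after two steps. On such signals,
$$(Mf)(t)=1.3f(t)-0.4f(t+1).$$
Follower $0$ then has the following exact periodic solution.

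| $t$ | 0 | 1 | 2 | 3 |
|---|---|---|---|---|
| $p$ | 0.5 | −0.5 | −0.5 | 0.5 |
| $w$ | −1 | 0 | 1 | 0 |
| $x_c=M^2p$ | 1.285 | −0.245 | −1.285 | 0.245 |
| $u$ | 1.315 | 1.045 | −1.315 | −1.045 |
| $\operatorname{sat}u$ | 1 | 1 | −1 | −1 |

Thus (14) is locally stable on every admissible network, but it does not synchronize these five agents globally. Protocol (4) transmits one more scalar and synchronizes every admissible network from every initial condition.
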